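\documentclass{amsart}

\usepackage{amssymb}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bV}{\mathbb{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\p}{\dot{\partial}}
\newcommand{\Lip}{\operatorname{Lip}_b}
\newcommand{\id}{\operatorname{id}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\epsilon}{\varepsilon}
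\allowdisplaybreaks

\begin{document}

\title[Convergence criteria for HJB PPDEs]{Necessary and sufficient conditions for the convergence of Crandall--Lions viscosity solutions to path-dependent Hamilton--Jacobi--Bellman PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider sequences of possibly degenerate path-dependent Hamilton--Jacobi--Bellman equations, each with continuous coefficients that are Lipschitz and of linear growth in the path. We prove that the viscosity solutions converge for all uniformly bounded, compactly convergent Lipschitz terminal data if and only if a tightness condition and an infinitesimal condition hold. Under a uniform growth bound, compact convergence of the time integrals of the Hamiltonians is sufficient, and for equicontinuous Hamiltonians it is also necessary. Under uniform growth and Lipschitz bounds we give a two-sided error estimate whose upper bound is sharp.
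\end{abstract}

\maketitle

\section{Introduction}
Path-dependent partial differential equations (PPDEs) describe the value functions of stochastic control problems with memory. These functions are rarely smooth, so the equations have to be read in a weak sense. We work with viscosity solutions in the sense of Crandall and Lions, for which existence and uniqueness theorems were obtained in \cite{CGRR,CR,TZ,zhou}.

The stability results in \cite{zhou} and \cite[Theorem 3.10]{TZ} say that a uniform limit of solutions solves the limiting equation when the nonlinearities converge uniformly. There, convergence of the solutions is a hypothesis. The result closest to ours is due to Criens \cite[Theorem 2.5]{Cr}, who obtains it as a conclusion for Hamilton--Jacobi--Bellman (HJB) equations. He assumes that the drift and diffusion coefficients converge uniformly on compact sets, that they obey a common linear growth bound, and that each equation satisfies a Lipschitz and a convexity condition. Stability theorems for first order PPDEs and for other notions of solution can be found in \cite{BGK,ETZ,GLP}.

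Convergence of the coefficients is far from necessary, as it fails in averaging and in homogenization. In this paper we replace it by a necessary and sufficient condition. For \(n \in \mathbb{Z}_+\) and a bounded Lipschitz function \(\psi\), let \(v^n[\psi]\) be the solution to
\[
\p v + G^n(t, \omega, \nabla v, \nabla^2 v) = 0 \ \text{ on } [0,T) \times C([0,T];\bR^d), \qquad v(T, \cdot) = \psi,
\]
where
\[
G^n(t,\omega,p,A) := \max_{f \in F^n} \Big\{ p \cdot b^n(f,t,\omega) + \tfrac12 \tr \big[ A\, \sigma^n (\sigma^n)^*(f,t,\omega) \big] \Big\}.
\]
The action spaces \(F^n\) are compact and metrizable. The coefficients are continuous, and Lipschitz and of linear growth in \(\omega\), with constants that may depend on \(n\). We say that \emph{the equations converge} if \(v^n[\psi^n] \to v^0[\psi^0]\) uniformly on compacts whenever the \(\psi^n\) are uniformly bounded and \(\psi^n \to \psi^0\) uniformly on compacts. We prove three results.

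Our main result, Theorem \ref{thm: main}, states that the equations converge if and only if they are tight and, for every \(g \in C_c^\infty(\bR^d)\),
\[
\frac{v^n[g(X_{t+h})](t,\omega) - g(\omega(t))}{h} \longrightarrow G^0\big(t,\omega,\nabla g(\omega(t)), \nabla^2 g(\omega(t))\big)
\]
uniformly on compacts, as first \(n \to \infty\) and then \(h \to 0\). Here \(X\) is the coordinate process. No bound is assumed to be uniform in \(n\).

Theorem \ref{thm: weak} turns this into an explicit criterion. Under a common linear growth bound, the equations converge as soon as
\begin{equation} \label{eq: W}
\int_0^t G^n(s,\omega,p,A)\, ds \longrightarrow \int_0^t G^0(s,\omega,p,A)\, ds
\end{equation}
uniformly on compact sets of paths. This contains \cite[Theorem 2.5]{Cr}. If the Hamiltonians are also equicontinuous in \(\omega\), then pointwise convergence in \eqref{eq: W} is necessary and sufficient. Without equicontinuity \eqref{eq: W} is not necessary. We show this by deducing from the main theorem a periodic homogenization result for uniformly elliptic HJB PPDEs with bounded coefficients.

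Theorem \ref{thm: rate} is quantitative and requires a common growth and Lipschitz constant. It compares a distance \(\rho\) between time integrals of two Hamiltonians with the weighted distance \(\Delta\) between the solutions, in the worst case over \(1\)-Lipschitz terminal data:
\[
C^{-1} \rho^3 \leq \Delta \leq C \sqrt{\rho \log (e + 1/\rho)}.
\]
The upper bound is sharp, including the logarithm. We do not claim that the exponent \(3\) is optimal. For coefficients that oscillate in time with period \(1/n\), the theorem gives the optimal worst-case rate \(\sqrt{\log n / n}\). None of the three theorems needs ellipticity.

These results have classical relatives. Theorem \ref{thm: main} is modelled on the Trotter--Kato--Kurtz theory, see \cite[Chapters 1 and 4]{EK}. Sufficient conditions of this type for nonlinear semigroups are given in \cite{BKN,Kraaij}. For linear equations, \eqref{eq: W} is the convergence of semimartingale characteristics from \cite[Chapter IX]{JS}. For parabolic equations on \(\bR^d\), stability under weak convergence in time was proved by Barles \cite{barles}. Markovian averaging principles under \(G\)-expectation appear in \cite{Hou,HW}.

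Like \cite{Cr}, we use the representation of the solutions as value functions from \cite{CN}. In \cite{Cr}, all equations are driven by the same control and the same Brownian motion, which is not useful when the coefficients do not converge. Instead, we read the difference quotient above as the support function of a convex set of attainable moments. Separation then yields, on each short time interval, a law for the \(n\)-th equation that imitates a given action of the limiting equation. We paste these laws together and identify their limit by the martingale problem method of \cite[Chapter 11]{SV}; see \cite{Cr2} for limits of discrete-time nonlinear models. The error estimate rests on a coupling in which the control becomes known one time step in advance.

Section \ref{sec: results} contains the statements and two examples. The proofs are given in Section \ref{sec: proofs}, and the test functions are recalled in Appendix \ref{app: test}.

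\section{Convergence criteria for nonlinear path-dependent PDEs} \label{sec: results}
Fix \(d \in \mathbb{N}\) and \(T > 0\), and equip \(\Omega := C([0,T];\bR^d)\) with the uniform norm. We write \(X\) for the coordinate process, \(\|\omega\|_t := \sup_{s \leq t} |\omega(s)|\) and \(\omega_{\wedge t} := \omega(\cdot \wedge t)\). Matrices carry the Frobenius norm. The set of bounded Lipschitz functions on \(\Omega\) is denoted by \(\Lip\), and \emph{compactly} means uniformly on compact sets. Let \(\bV\) be the Euclidean space of pairs \(q = (p,A)\) of a vector in \(\bR^d\) and a symmetric \(d \times d\) matrix, with inner product
\[
\langle (p,A), (p',A') \rangle := p \cdot p' + \tfrac12 \tr [A A'].
\]

An equation is specified by \emph{data} \((F,b,\sigma)\), where \(b\) and \(\sigma\) map \(F \times [0,T] \times \Omega\) into \(\bR^d\) and \(\bR^{d \times r}\), for some \(r \in \mathbb{N}\).

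\begin{condition} \label{cond: data}
The space \(F\) is compact and metrizable, \(b\) and \(\sigma\) are continuous, and there is a constant \(L > 0\) such that, for \(\varphi \in \{b,\sigma\}\) and all arguments,
\[
|\varphi(f,t,\omega)| \leq L (1 + \|\omega\|_t), \qquad |\varphi(f,t,\omega) - \varphi(f,t,\alpha)| \leq L \|\omega - \alpha\|_t.
\]
\end{condition}

We set \(\theta := (b, \sigma\sigma^*)\) and \(G(t,\omega,q) := \max_{f \in F} \langle q, \theta(f,t,\omega) \rangle\), and consider the PPDE
\begin{equation} \label{eq: PPDE}
\begin{cases}
\p v(t,\omega) + G(t,\omega,\nabla v(t,\omega), \nabla^2 v(t,\omega)) = 0, & (t,\omega) \in [0,T) \times \Omega, \\
v(T,\omega) = \psi(\omega), & \omega \in \Omega.
\end{cases}
\end{equation}

\begin{definition}[Viscosity Solution]
A continuous function \(u\) on \([0,T] \times \Omega\) with \(u(T,\cdot) = \psi\) is a \emph{viscosity solution} to \eqref{eq: PPDE} if the following holds for all \((t,\omega) \in [0,T) \times \Omega\) and \(\phi \in C^{1,2}_{pol}([t,T] \times \Omega)\). If \(u - \phi\) vanishes at \((t,\omega)\) and is nonpositive (nonnegative) on \([t,T] \times \Omega\), then \(\p \phi + G(\cdot, \nabla \phi, \nabla^2 \phi)\) is nonnegative (nonpositive) at \((t,\omega)\).
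\end{definition}

A function is called \emph{\(\dd\)-Lipschitz} if its increments are bounded by a multiple of
\[
\dd((t,\omega),(s,\alpha)) := (1 + \|\omega\|_t + \|\alpha\|_s) |t-s|^{1/2} + \|\omega_{\wedge t} - \alpha_{\wedge s}\|_T.
\]
The next result follows from \cite[Theorem 6.2]{zhou} and \cite[Theorem 4.3]{CN}, see \cite[Theorems 2.3 and 3.4]{Cr}. We explain in Section \ref{sec: setting} why the convexity assumed in \cite{Cr,CN} is no restriction.

\begin{theorem} \label{thm: uni}
Under Condition \ref{cond: data}, for every \(\psi \in \Lip\) the PPDE \eqref{eq: PPDE} has exactly one bounded \(\dd\)-Lipschitz viscosity solution. We denote it by \(v[\psi]\).
\end{theorem}

For \(g \in C^2_b(\bR^d)\) and \(0 < h \leq T - t\), we put \(Dg := (\nabla g, \nabla^2 g)\) and
\[
\cA g(t,\omega) := G(t,\omega,Dg(\omega(t))), \qquad \cA_h g(t,\omega) := \frac{v[g(X_{t+h})](t,\omega) - g(\omega(t))}{h}.
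\]
Now let \((F^n,b^n,\sigma^n)\), \(n \in \mathbb{Z}_+\), be a sequence of data. The associated objects are denoted by \(G^n, v^n, \cA^n, \cA^n_h\), and so on. For \(m \in \mathbb{N}\), define \(w_m \in \Lip\) by
\[
w_m(\omega) := 1 \wedge \sup \{ |\omega(s) - \omega(s')| \colon |s - s'| \leq 1/m \}.
\]

\begin{definition}
The equations \emph{converge} if \(v^n[\psi^n] \to v^0[\psi^0]\) compactly on \([0,T] \times \Omega\) for every uniformly bounded sequence \((\psi^n)_{n=0}^\infty \subset \Lip\) with \(\psi^n \to \psi^0\) compactly. They are \emph{tight} if, for every compact \(K \subset \Omega\),
\[
\lim_{m \to \infty} \ \sup_{n \in \mathbb{Z}_+} \ \sup_{[0,T] \times K} v^n[w_m] = 0.
\]
\end{definition}

We can now state the main result, which is proved in Section \ref{sec: pf main}.

\begin{theorem} \label{thm: main}
Suppose that each \((F^n,b^n,\sigma^n)\), \(n \in \mathbb{Z}_+\), satisfies Condition \ref{cond: data}, where \(L\) and \(r\) may depend on \(n\). The following are equivalent:
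\begin{enumerate}
\item[\textup{(a)}] The equations converge.
\item[\textup{(b)}] The equations are tight, and \(v^n[g(X_s)] \to v^0[g(X_s)]\) compactly for all \(s \in [0,T]\) and \(g \in C_c^\infty(\bR^d)\).
\item[\textup{(c)}] The equations are tight, and for all \(g \in C^\infty_c(\bR^d)\) and compact \(K \subset \Omega\),
\begin{equation} \label{eq: crit}
\lim_{h \searrow 0} \ \limsup_{n \to \infty} \ \sup_{[0,T-h] \times K} \big| \cA^n_h g - \cA^0 g \big| = 0.
\end{equation}
\end{enumerate}
\end{theorem}

The theorem covers coefficients that blow up, such as \(d = 1\), \(\sigma^n = 1\) and \(b^n = \sqrt{n} \cos(nt)\). When this is ruled out, we obtain a criterion in terms of the Hamiltonians alone.

\begin{condition} \label{cond: growth}
There is a constant \(C\) such that \(|b^n(f,t,\omega)| + |\sigma^n(f,t,\omega)| \leq C(1 + \|\omega\|_t)\) for all \(n \in \mathbb{Z}_+\) and all \((f,t,\omega)\).
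\end{condition}

\begin{theorem} \label{thm: weak}
In the setting of Theorem \ref{thm: main}, assume Condition \ref{cond: growth}. Then the equations are tight, and the following hold:
\begin{enumerate}
\item[\textup{(i)}] If, for all \(t \in [0,T]\) and \((p,A) \in \bV\), the convergence \eqref{eq: W} holds compactly in \(\omega\), then the equations converge.
\item[\textup{(ii)}] Suppose that, for every \(q \in \bV\), the family \(\{G^n(t,\cdot,q) \colon n \in \mathbb{Z}_+,\, t \in [0,T]\}\) is equicontinuous on every compact subset of \(\Omega\). Then the equations converge if and only if \eqref{eq: W} holds for every fixed \((t,\omega,p,A)\).
\end{enumerate}
\end{theorem}

Under the hypotheses of \cite[Theorem 2.5]{Cr} we have \(G^n(\cdot,\cdot,q) \to G^0(\cdot,\cdot,q)\) compactly, so that result is a special case of (i). The equicontinuity in (ii) holds, for instance, if \(L\) does not depend on \(n\).

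For the error estimate, take two sets of data with Hamiltonians \(G, G'\) and solutions \(v, v'\). For \(s < t\), let
\[
\epsilon(s,t) := \sup \Big| \int_s^t (G - G')\Big(u, \omega_{\wedge s}, \frac{p}{1 + \|\omega\|_s}, \frac{A}{(1 + \|\omega\|_s)^2}\Big) du \Big|,
\]
where the supremum runs over \(\omega \in \Omega\) and \(|(p,A)| \leq 1\). We define
\begin{align*}
\rho(G,G') &:= \inf \Big\{ \max_{k < N} (t_{k+1} - t_k) + \sum_{k < N} \epsilon(t_k,t_{k+1}) \colon N \in \mathbb{N},\ 0 = t_0 < \dots < t_N = T \Big\}, \\
\Delta(G,G') &:= \sup \Big\{ \frac{|v[\psi] - v'[\psi]|(t,\omega)}{1 + \|\omega\|_t} \colon (t,\omega) \in [0,T] \times \Omega, \ \psi \in \Lip \text{ is \(1\)-Lipschitz} \Big\}.
\end{align*}

\begin{theorem} \label{thm: rate}
Suppose that both sets of data satisfy Condition \ref{cond: data} with the same constant \(L\). There is a constant \(C = C(d,T,L)\) such that, with \(\rho = \rho(G,G')\),
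\[
C^{-1} \rho^3 \leq \Delta(G,G') \leq C \sqrt{\rho \log(e + 1/\rho)}.
\]
The right-hand side is read as zero if \(\rho = 0\).
\end{theorem}

We close the section with two examples in which the coefficients do not converge.

\begin{example}[Averaging] \label{ex: averaging}
Let \(F\) be compact and metrizable, and let \(\hat b, \hat\sigma\) be continuous on \(F \times \bR \times \Omega\) and \(1\)-periodic in the second variable. Assume that they satisfy the two bounds of Condition \ref{cond: data} with \(\|\cdot\|_T\) in place of \(\|\cdot\|_t\). With \(\hat\theta := (\hat b, \hat\sigma\hat\sigma^*)\), set
\[
(b^n,\sigma^n)(f,t,\omega) := (\hat b, \hat \sigma)(f,nt,\omega_{\wedge t}), \qquad G^0(t,\omega,q) := \int_0^1 \max_{f \in F} \langle q, \hat\theta(f,\tau,\omega_{\wedge t}) \rangle \, d\tau,
\]
where \(n \in \mathbb{N}\). The Hamiltonian \(G^0\) comes from the following data. Let \(F^0\) be the compact space of probability measures \(\mu\) on \(F \times [0,1]\) with uniform second marginal, let \(b^0 := \int \hat b \, d\mu\), and let \(\sigma^0 := (\int \hat\sigma\hat\sigma^* d\mu)^{1/2}\). Condition \ref{cond: data} holds with the constant \(\sqrt2 L\). This follows from the inequality
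\[
\| (S^*S)^{1/2} - (\tilde S^* \tilde S)^{1/2} \|_{HS} \leq \sqrt2\, \|S - \tilde S\|_{HS}
\]
of \cite{AY}, applied to the operators \(x \mapsto \hat\sigma^* x\) from \(\bR^d\) into \(L^2(\mu;\bR^r)\).

Since \(\epsilon(k/n,(k+1)/n) = 0\), and an incomplete last period contributes \(O(1/n)\), we have \(\rho(G^n,G^0) \leq C/n\). Theorem \ref{thm: rate} yields
\[
\Delta(G^n,G^0) \leq C \sqrt{\log n / n}, \qquad n \geq 2.
\]

This rate, and hence the upper bound in Theorem \ref{thm: rate}, is sharp. Take \(d = T = 1\), \(\hat b = 0\), \(\hat\sigma^2 = 1 + \frac12 \sin(2\pi\tau)\), and the \(2\)-Lipschitz function
\[
\psi^n(\omega) := 1 \wedge \max_{0 \leq k < n} \big| \omega\big(\tfrac{2k+1}{2n}\big) - \omega\big(\tfrac{k}{n}\big) \big|.
\]
The \(n\) increments are independent centered Gaussian variables. Their variance is \((1 + 1/\pi)/(2n)\) for the \(n\)-th equation and \(1/(2n)\) for the limit. Therefore,
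\[
(v^n[\psi^n] - v^0[\psi^n])(0,0) \sim \big( \sqrt{1 + 1/\pi} - 1 \big) \sqrt{\log n / n}.
\]
\end{example}

\begin{example}[Homogenization] \label{ex: hom}
Let \(F\) be compact and metrizable, and let \(\hat b, \hat\sigma\) be bounded continuous functions of \((f,t,\omega,y) \in F \times [0,T] \times \Omega \times \bR^d\). Assume that they are \(\mathbb{Z}^d\)-periodic in \(y\), that they are Lipschitz in \((\omega,y)\) for \(\|\omega\|_t + |y|\), uniformly in \((f,t)\), and that \(\hat\sigma\hat\sigma^* \geq \lambda \id\) for some \(\lambda > 0\). Put \(\hat\theta := (\hat b, \hat\sigma\hat\sigma^*)\), \(\hat G(t,\omega,y,q) := \max_f \langle q, \hat\theta(f,t,\omega,y) \rangle\) and
\[
(b^n,\sigma^n)(f,t,\omega) := (\hat b,\hat\sigma)(f,t,\omega,n\omega(t)), \qquad n \in \mathbb{N}.
\]
For fixed \((t,\omega)\) and \(q = (p,A)\), there is a unique number \(G^0(t,\omega,q)\) for which the cell problem
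\begin{equation} \label{eq: cell}
\hat G(t,\omega,y,p,A + \nabla^2 \chi(y)) = G^0(t,\omega,q), \qquad y \in \bR^d,
\end{equation}
has a periodic solution \cite[Section 3]{evans}. By the Harnack inequality and the \(C^{2,\alpha}\) estimates for convex equations \cite[Theorems 4.3, 6.6 and 8.1]{CC}, we may take \(\|\chi\|_{C^2} \leq C|q|\), with \(C\) independent of \((t,\omega)\). In Section \ref{sec: pf hom} we show that \emph{\(G^0\) comes from data satisfying Condition \ref{cond: data}, and that the equations converge}.

If \(d = 1\), \(\hat b = 0\) and \(\hat\sigma^2 = a(y)\), then \(G^0 = \bar a A/2\), where \(\bar a\) is the harmonic mean of \(a\). When \(a(0) \neq \bar a\), \eqref{eq: W} fails at \(\omega = 0\). Thus equicontinuity cannot be removed from Theorem \ref{thm: weak} (ii).
\end{example}

\section{Value Functions and the Proofs of Theorems \ref{thm: main}, \ref{thm: weak} and \ref{thm: rate}} \label{sec: proofs}
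Section \ref{sec: setting} introduces the stochastic representation and states a result on limits of approximate martingale problems. We deduce the main theorem from it in Section \ref{sec: pf main} and prove it in Section \ref{sec: pf limit}. The remaining sections treat Theorems \ref{thm: weak} and \ref{thm: rate} and Example \ref{ex: hom}. The letter \(C\) denotes a constant that may change from line to line.

\subsection{Value functions and their short-time behavior} \label{sec: setting}
Let \((F,b,\sigma)\) satisfy Condition \ref{cond: data}. We may and do assume that
\[
\Theta(t,\omega) := \{\theta(f,t,\omega) \colon f \in F\}
\]
is convex. Indeed, with \(m := \dim \bV + 1\), replace \(F\) by the product of \(F^m\) and the simplex of weights \((\lambda_1,\dots,\lambda_m)\), \(b\) by \(\sum_i \lambda_i b(f_i,\cdot)\), and \(\sigma\) by the block matrix \((\sqrt{\lambda_i}\, \sigma(f_i,\cdot))_{i \leq m}\). By Carath\'eodory's theorem this replaces \(\Theta\) by its convex hull. It changes neither \(G\) nor the growth and Lipschitz constants.

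Let \((\cF_t)\) be the canonical filtration on \(\Omega\). We denote by \(\cC(t,\omega)\) the set of probability measures under which \(X = \omega\) on \([0,t]\) and \(X\) is a semimartingale on \([t,T]\) with absolutely continuous characteristics whose density lies a.e.\ in \(\Theta(s,X)\). The next lemma collects known facts.

\begin{lemma} \label{lem: facts}
Let \(t \leq s \leq s' \leq T\) and \(\omega \in \Omega\).
\begin{enumerate}
\item[\textup{(i)}] The set \(\cC(t,\omega)\) consists of the laws of the solutions to
\begin{equation} \label{eq: SDE}
dY_u = b(f_u,u,Y)\, du + \sigma(f_u,u,Y)\, dW_u, \qquad Y = \omega \text{ on } [0,t],
\end{equation}
where \(W\) is a Brownian motion and \(f\) is a progressively measurable \(F\)-valued process on some filtered probability space. In particular, it is convex.
\item[\textup{(ii)}] For \(\psi \in \Lip\),
\[
v[\psi](t,\omega) = \sup_{P \in \cC(t,\omega)} E^P[\psi] = \sup_{P \in \cC(t,\omega)} E^P\big[v[\psi](s,X)\big].
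\]
\item[\textup{(iii)}] The graph of \(\cC\) is analytic. If \(P \in \cC(t,\omega)\), then \(P\)-a.s.\ \(P(\,\cdot \mid \cF_s) \in \cC(s,X)\). If, in addition, \(Q\) is an \(\cF_s\)-measurable kernel with \(Q \in \cC(s,X)\) \(P\)-a.s., then \(\int Q \, dP \in \cC(t,\omega)\).
\item[\textup{(iv)}] For \(m \geq 2\) and \(P \in \cC(t,\omega)\),
\begin{align*}
E^P\big[\|X\|_T^m\big] &\leq C (1 + \|\omega\|_t)^m, \\
E^P\big[\|X - X_{\wedge s}\|_{s'}^m\big] &\leq C (1 + \|\omega\|_t)^m (s' - s)^{m/2},
\end{align*}
where \(C\) depends only on \(m, d, T\) and the growth constant.
\end{enumerate}
\end{lemma}

For (i), see \cite[Lemmata 8.1 and 8.2]{CN} and Step 1 in the proof of \cite[Theorem 3.6]{Cr}. Convexity follows by an independent coin toss at time \(t\). For (ii), see \cite[Section 3.2]{Cr} and \cite[Theorem 3.1]{CN}, and for (iii), see \cite[Section 6]{CN}. Part (iv) is the usual consequence of the Burkholder and Gronwall inequalities.

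By (ii) and the Arzel\`a--Ascoli criterion, a sequence of equations is tight precisely when
\[
\bigcup \big\{ \cC^n(t,\omega) \colon n \in \mathbb{Z}_+,\ (t,\omega) \in [0,T] \times K \big\}
\]
is tight for every compact \(K\). By (iv) and Kolmogorov's criterion, this is the case for a single equation, and for a sequence satisfying Condition \ref{cond: growth}. In these two cases all moments of \(\|X\|_T\) are bounded on this set of measures. Hence, uniformly over its elements \(P\),
\begin{equation} \label{eq: UI}
\xi_j \to 0 \text{ compactly and } |\xi_j| \leq C(1 + \|X\|_T)^2 \quad \Longrightarrow \quad E^P[|\xi_j|] \to 0.
\end{equation}

For \(f \in F\), we write \(\cL^f g(t,\omega) := \langle Dg(\omega(t)), \theta(f,t,\omega) \rangle\), so that \(\cA g = \max_f \cL^f g\).

\begin{lemma} \label{lem: short}
For \(g \in C^2_b(\bR^d)\), \(0 < h \leq T-t\) and \(c \in \bR\),
\[
|h \cA_h g(t,\omega) - c| \leq \sup_{P \in \cC(t,\omega)} E^P \Big[ \Big| \int_t^{t+h} \cA g(s,X)\, ds - c \Big| \Big].
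\]
\end{lemma}

\begin{proof}
By It\^o's formula, \(h \cA_h g(t,\omega)\) is the supremum of \(E[\int_t^{t+h} \cL^{f_s} g(s,Y) ds]\) over all solutions to \eqref{eq: SDE}. As \(\cL^f g \leq \cA g\), this bounds \(h\cA_h g - c\) from above.

For the other bound, take a grid \((s_i)\) of mesh \(\delta\) in \([t,t+h]\). On \([s_i,s_{i+1})\), let the control be a Borel maximizer of \(f \mapsto \cL^f g(s_i,Y)\). Then
\[
\cA g(s,Y) - \cL^{f_s} g(s,Y) \leq 2 \sup \big\{ |\cL^f g(u,Y) - \cL^f g(u',Y)| \colon f \in F,\ |u - u'| \leq \delta \big\}.
\]
By \eqref{eq: UI}, the expectation of the right-hand side tends to zero with \(\delta\).
\end{proof}

For \(m \in \mathbb{N}\), fix \(\zeta_m \in C_c^\infty(\bR^d)\) with \(\zeta_m = 1\) on the ball of radius \(m\). Let \(g_1, g_2, \dots\) enumerate the products of the functions \(\zeta_m\) with the polynomials of degree at most two that have rational coefficients. We call \(K \subset \Omega\) \emph{stable} if \(\alpha \in K\) implies \(\alpha_{\wedge s} \in K\) for all \(s\). Every compact set lies in a stable compact set.

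\begin{proposition} \label{prop: limit}
Let \((t^n,\omega^n) \to (t,\omega)\), let \(h_n, \eta_n > 0\) tend to zero, and put \(t^n_k := t^n + k h_n\). Let \(P^n \to P\) weakly, where \(P^n(X = \omega^n \text{ on } [0,t^n]) = 1\), and let \(K_n\) be stable Borel sets with \(P^n(K_n) \to 1\). Suppose that for every \(i\), all sufficiently large \(n\), and all \(k\) with \(t^n_{k+1} \leq T\),
\[
E^{P^n}\big[ g_i(X_{t^n_{k+1}}) - g_i(X_{t^n_k}) \mid \cF_{t^n_k} \big] \leq h_n \big( \cA g_i(t^n_k,X) + \eta_n \big) \quad \text{a.s.\ on } \{X_{\wedge t^n_k} \in K_n\}.
\]
Then \(P \in \cC(t,\omega)\).
\end{proposition}

\subsection{Proof of Theorem \ref{thm: main}} \label{sec: pf main}
\emph{(a) implies (b).} Only tightness needs an argument. The numbers \(c_{n,m} := \sup_{[0,T] \times K} v^n[w_m]\) decrease to zero in \(m\) for every \(n\), and (a) gives \(c_{n,m} \to c_{0,m}\) for every \(m\). Given \(\delta > 0\), choose \(m\) with \(c_{0,m} < \delta\). Then \(c_{n,m} < \delta\) for all but finitely many \(n\), and increasing \(m\) takes care of the others.

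\emph{(b) implies (c).} By tightness, the functions \(s \mapsto v^n[g(X_s)](t,\omega)\), indexed by \(n\) and \((t,\omega) \in [0,T] \times K\), are equicontinuous. The convergence in (b) is therefore uniform in \(s\), and so \(\cA^n_h g \to \cA^0_h g\) uniformly on \([0,T-h] \times K\). Now apply Lemma \ref{lem: short} to the limiting equation, with \(c = h \cA^0 g(t,\omega)\). Since \(\cA^0 g(t,\omega) = \cA^0 g(t,X)\) a.s., \eqref{eq: UI} shows that \(\sup_{[0,T-h] \times K} |\cA^0_h g - \cA^0 g| \to 0\) as \(h \to 0\).

\emph{(c) implies (a).} Let \((\psi^n)\) be uniformly bounded with \(\psi^n \to \psi^0\) compactly, write \(v^n := v^n[\psi^n]\), and let \((t^n,\omega^n) \to (t,\omega)\). As \(v^0\) is continuous, it suffices to show that \(v^n(t^n,\omega^n) \to v^0(t,\omega)\).

\emph{Step 1: Choice of a time step.} We first observe that, for \(\bg \in C_c^\infty(\bR^d;\bR^j)\) and compact \(K\),
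\begin{equation} \label{eq: crit unif}
\lim_{h \searrow 0} \ \limsup_{n \to \infty} \ \sup_{|\lambda| \leq 1} \ \sup_{[0,T-h] \times K} \big| \cA^n_h (\lambda \cdot \bg) - \cA^0 (\lambda \cdot \bg) \big| = 0.
\end{equation}
Indeed, both terms are sublinear in \(\lambda\), and a sublinear function \(\ell\) on \(\bR^j\) is Lipschitz with constant \(\sqrt{j} \max_i |\ell(\pm e_i)|\). By \eqref{eq: crit}, these constants stay bounded in the iterated limit. It remains to apply \eqref{eq: crit} on a finite net of the unit ball.

By tightness, there are stable compact sets \(K_j\) with \(P(K_j) \geq 1 - 1/j\) for all \(P \in \bigcup_n \cC^n(t^n,\omega^n)\). Put \(\bg_j := (g_1,\dots,g_j)\). For each \(j\), choose \(\delta_j < T/j\) and \(n_j > n_{j-1}\) such that the double supremum in \eqref{eq: crit unif}, with \((\bg,K,h) = (\bg_j,K_j,\delta_j)\), is at most \(1/j\) for all \(n \geq n_j\). For \(n_j \leq n < n_{j+1}\), set \(j_n := j\) and \(h_n := \delta_j\). Then \(j_n \to \infty\), \(h_n \to 0\), and for \(n \geq n_1\) and \(\lambda \in \bR^{j_n}\),
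\begin{equation} \label{eq: diag}
\big| \cA^n_{h_n}(\lambda \cdot \bg_{j_n}) - \cA^0(\lambda \cdot \bg_{j_n}) \big| \leq |\lambda| / j_n \quad \text{on } [0,T-h_n] \times K_{j_n}.
\end{equation}

\emph{Step 2: The upper bound.} Choose \(P^n \in \cC^n(t^n,\omega^n)\) with \(E^{P^n}[\psi^n] \geq v^n(t^n,\omega^n) - 1/n\). Along a subsequence that realizes the upper limit of \(v^n(t^n,\omega^n)\), we may assume that \(P^n \to P\). By Lemma \ref{lem: facts} (iii),
\[
E^{P^n}\big[ g_i(X_{t^n_{k+1}}) - g_i(X_{t^n_k}) \mid \cF_{t^n_k} \big] \leq h_n \cA^n_{h_n} g_i(t^n_k,X).
\]
Hence \eqref{eq: diag} and Proposition \ref{prop: limit} give \(P \in \cC^0(t,\omega)\). Since \(E^{P^n}[\psi^n] \to E^P[\psi^0]\), we obtain
\[
\limsup_{n \to \infty} v^n(t^n,\omega^n) \leq v^0(t,\omega).
\]

\emph{Step 3: Imitating a constant action.} Fix \(f \in F^0\), and let \(P^f\) be the law of \eqref{eq: SDE} for the limiting data and the constant control \(f\). We construct \(P^n \in \cC^n(t^n,\omega^n)\) with \(P^n \to P^f\).

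Fix \(n \geq n_1\) and \(k\) with \(t^n_{k+1} \leq T\), and abbreviate \(\bg := \bg_{j_n}\). For \(\alpha \in K_{j_n}\), the set
\[
S(\alpha) := \Big\{ \tfrac{1}{h_n} E^Q \big[ \bg(X_{t^n_{k+1}}) - \bg(X_{t^n_k}) \big] \colon Q \in \cC^n(t^n_k,\alpha) \Big\} \subset \bR^{j_n}
\]
is convex. By \eqref{eq: diag}, its support function satisfies
\[
\cA^n_{h_n}(\lambda \cdot \bg)(t^n_k,\alpha) \geq \lambda \cdot \cL^f \bg(t^n_k,\alpha) - |\lambda|/j_n,
\]
where \(\cL^f\) refers to the limiting data. By separation, \(\cL^f \bg(t^n_k,\alpha)\) has distance at most \(1/j_n\) from \(S(\alpha)\). Thus there is \(Q \in \cC^n(t^n_k,\alpha)\) with
\begin{equation} \label{eq: imitate}
\big| E^Q [ \bg(X_{t^n_{k+1}}) - \bg(X_{t^n_k}) ] - h_n \cL^f \bg(t^n_k,\alpha) \big| \leq 2 h_n / j_n.
\end{equation}

The set of such pairs \((\alpha,Q)\) is analytic. The Jankov--von Neumann theorem \cite[Proposition 7.49]{BS} provides a universally measurable selection \(\alpha \mapsto Q_k(\alpha)\). Off \(K_{j_n}\), let \(Q_k(\alpha) \in \cC^n(t^n_k,\alpha)\) be the law for some fixed constant control. Start from any element of \(\cC^n(t^n,\omega^n)\) and paste the kernels \(Q_k(X_{\wedge t^n_k})\) successively for \(k = 0,1,\dots\), each time after modifying the kernel on a null set to make it Borel. By Lemma \ref{lem: facts} (iii), the resulting measure \(P^n\) belongs to \(\cC^n(t^n,\omega^n)\).

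The sequence \((P^n)\) is tight. In view of \eqref{eq: imitate}, Proposition \ref{prop: limit} applies to the data \((\{f\},b^0,\sigma^0)\). For these data \(\cC(t,\omega) = \{P^f\}\), by uniqueness for Lipschitz equations. Hence \(P^n \to P^f\).

\emph{Step 4: The lower bound.} We use the lower half-relaxed limit of Barles and Perthame \cite{BP},
\[
\underline v(t,\omega) := \inf \Big\{ \liminf_{n \to \infty} v^n(t^n,\omega^n) \colon (t^n,\omega^n) \to (t,\omega) \Big\}.
\]
It is bounded and lower semicontinuous. It depends on \(\omega\) only through \(\omega_{\wedge t}\): if \(\alpha_{\wedge t} = \omega_{\wedge t}\), the paths \(\omega^n_{\wedge t^n} + \alpha - \alpha_{\wedge t^n}\) converge to \(\alpha\) and agree with \(\omega^n\) on \([0,t^n]\). If \(t = T\), tightness shows that any \(P^n \in \cC^n(t^n,\omega^n)\) converge to \(\delta_\omega\). Hence \(\underline v(T,\cdot) = \psi^0\).

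Let \(t < s \leq T\), and take \(P^n\) from Step 3. Lemma \ref{lem: facts} (ii), Skorokhod's representation theorem and Fatou's lemma yield
\[
\liminf_{n \to \infty} v^n(t^n,\omega^n) \geq \liminf_{n \to \infty} E^{P^n}[v^n(s,X)] \geq E^{P^f}[\underline v(s,X)].
\]
As the sequence \((t^n,\omega^n)\) was arbitrary, we conclude that
\begin{equation} \label{eq: super}
\underline v(t,\omega) \geq E^{P^f}[\underline v(s,X)] \quad \text{for all } t < s,\ \omega \in \Omega,\ f \in F^0.
\end{equation}

Now let \(Y\) solve \eqref{eq: SDE} for the limiting data. Suppose first that the control takes finitely many values and is constant on the intervals \([s_i,s_{i+1})\) of a deterministic partition of \([t,T]\). Conditioning at time \(s_i\) and using \eqref{eq: super}, we get \(E[\underline v(s_i,Y)] \geq E[\underline v(s_{i+1},Y)]\). Therefore \(\underline v(t,\omega) \geq E[\psi^0(Y)]\).

A general control is a limit in measure of such controls, cf.\ \cite[Lemma 3.2.6]{krylov}. The corresponding solutions converge in \(L^2\), uniformly in time, by dominated convergence and Gronwall's lemma. Hence \(\underline v \geq v^0\), which together with Step 2 completes the proof. \qed

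\subsection{Proof of Proposition \ref{prop: limit}} \label{sec: pf limit}
Weak convergence gives \(P(X = \omega \text{ on } [0,t]) = 1\), so we may assume that \(t < T\). For \(g \in C^2(\bR^d)\) and \(s \in [t,T]\), put
\[
N^g_s := g(X_s) - \int_t^s \cA g(u,X)\, du.
\]

\emph{Step 1: A supermartingale property.} Let \(\tau_R := \inf\{s \colon |X_s| \geq R\} \wedge T\). For all but countably many \(R\), the map \(\tau_R\) is continuous at \(P\)-a.e.\ path, see \cite[Section 11.1]{SV}. Fix such an \(R > \|\omega\|_t\), a function \(g = g_i\), times \(t < s < s' \leq T\), and a continuous \(\cF_s\)-measurable \(\phi \colon \Omega \to [0,1]\).

For large \(n\), let \(k_0\) be the first index with \(t^n_{k_0} \geq s\). Let \(\kappa\) be the first \(k \geq k_0\) such that
\[
t^n_k \geq \tau_R, \quad \text{or} \quad t^n_{k+1} > s', \quad \text{or} \quad X_{\wedge t^n_k} \notin K_n.
\]
Summing the hypothesis over \(k_0 \leq k < \kappa\) gives
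\[
E^{P^n} \Big[ \phi \cdot \Big( g(X_{t^n_\kappa}) - g(X_{t^n_{k_0}}) - h_n \sum_{k_0 \leq k < \kappa} \cA g(t^n_k,X) \Big) \Big] \leq T \eta_n.
\]
Let \(\Phi_n\) be the integrand obtained by deleting the third alternative from the definition of \(\kappa\). Both integrands are bounded uniformly in \(n\), because \(\|X\|_{t^n_k} \leq R\) in every term of the sum. They agree on \(K_n\). Hence \(\limsup_n E^{P^n}[\Phi_n] \leq 0\).

If \(\alpha^n \to \alpha\) and \(\tau_R\) is continuous at \(\alpha\), then
\[
\Phi_n(\alpha^n) \to \phi(\alpha) \big( N^g_{s' \wedge \tau_R} - N^g_{s \wedge \tau_R} \big)(\alpha).
\]
By the extended continuous mapping theorem, \(E^P[\phi \cdot (N^g_{s' \wedge \tau_R} - N^g_{s \wedge \tau_R})] \leq 0\). Thus the bounded continuous process \(N^g_{\cdot \wedge \tau_R}\) is a \(P\)-supermartingale on \([t,T]\). By the choice of \((g_i)\), it follows that \(N^g\) is a local supermartingale for every rational polynomial \(g\) of degree at most two.

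\emph{Step 2: The characteristics.} The linear polynomials show that \(X\) is a semimartingale on \([t,T]\). Let \(V\) be the \(\bV\)-valued pair of its characteristics. By It\^o's formula,
\[
\int_t^\cdot \langle Dg(X_u), dV_u \rangle - \int_t^\cdot \cA g(u,X)\, du
\]
is nonincreasing for all these \(g\). Taking first \(g = \pm x_i\) and then \(g = \pm x_i x_j\), we see that \(V\) is absolutely continuous. Outside a single null set, its density satisfies
\[
\langle Dg(X_u), \dot V_u \rangle \leq G(u,X,Dg(X_u))
\]
for all these \(g\). For each \(x\), the vectors \(Dg(x)\) are dense in \(\bV\). As \(\Theta(u,X)\) is compact and convex with support function \(G(u,X,\cdot)\), we conclude that \(\dot V_u \in \Theta(u,X)\) a.e. \qed

\subsection{Proof of Theorem \ref{thm: weak}} \label{sec: pf weak}
Tightness was noted in Section \ref{sec: setting}. Fix a compact set \(K\) and \(g \in C^\infty_c(\bR^d)\). For \(\omega \in K\), \(t \leq s \leq T\) and \(q := Dg(\omega(t))\), Condition \ref{cond: growth} gives
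\[
|\cA^n g(s,X) - G^n(s,X,q)| \leq C (1 + \|X\|_T)^2 |X_s - \omega(t)|.
\]
Lemma \ref{lem: short} and Lemma \ref{lem: facts} (iv) then yield, for every \(c \in \bR\),
\begin{equation} \label{eq: frozen q}
|h \cA^n_h g(t,\omega) - c| \leq \sup_{P \in \cC^n(t,\omega)} E^P \Big[ \Big| \int_t^{t+h} G^n(s,X,q)\, ds - c \Big| \Big] + C h^{3/2}.
\end{equation}
The constant does not depend on \(n, t, h\) or \(\omega \in K\), and it depends on \(g\) only through \(\|g\|_{C^3}\).

(i) Take \(c = h G^0(t,\omega,q)\). The integrals in \eqref{eq: W} are Lipschitz in \((t,q)\) on bounded sets, uniformly in \(n\) and over bounded sets of paths. The convergence is therefore uniform also in \(t\) and in bounded \(q\). By \eqref{eq: UI}, replacing \(G^n\) by \(G^0\) on the right of \eqref{eq: frozen q} causes an error that vanishes as \(n \to \infty\), uniformly in \((t,\omega)\). After this replacement, the right-hand side is \(o(h)\) uniformly in \((n,t,\omega)\). This follows from \eqref{eq: UI}, the continuity of \(G^0\) and the a.s.\ identity \(G^0(t,\omega,q) = G^0(t,X,q)\). Thus \eqref{eq: crit} holds, and Theorem \ref{thm: main} applies.

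(ii) Under equicontinuity, pointwise convergence in \eqref{eq: W} implies compact convergence, so sufficiency follows from (i).

Conversely, suppose that the equations converge. Fix \(\omega\), \(q = (p,A)\) and an integer \(m > \|\omega\|_T\). The functions
\[
g^{(t)}(x) := \zeta_m(x) \big( p \cdot (x - \omega(t)) + \tfrac12 (x - \omega(t)) \cdot A (x - \omega(t)) \big), \qquad t \in [0,T],
\]
satisfy \(Dg^{(t)}(\omega(t)) = q\) and form a bounded subset of a finite-dimensional space. We use \eqref{eq: frozen q} with \(g = g^{(t)}\) and \(c = \int_t^{t+h} G^n(s,\omega,q)\, ds\).

Uniformly in \(n\), \(t\) and \(P \in \cC^n(t,\omega)\), the stopped paths of \(X\) lie in a fixed compact set with arbitrarily high probability, and \(\|X - \omega\|_{t+h} \to 0\) in probability as \(h \to 0\). Equicontinuity and the moment bounds show that the right-hand side of \eqref{eq: frozen q} is \(o(h)\), uniformly in \(n\) and \(t\). By Theorem \ref{thm: main}, \eqref{eq: crit unif} holds, and therefore
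\[
\limsup_{n \to \infty} \sup_{t \leq T - h} \Big| \int_t^{t+h} G^n(s,\omega,q)\, ds - h G^0(t,\omega,q) \Big| = o(h).
\]
Summing over the intervals of a uniform partition and letting its mesh tend to zero gives \eqref{eq: W}. \qed

\subsection{Proof of Theorem \ref{thm: rate}} \label{sec: pf rate}
We begin with a coupling lemma. It builds on the well-known observation, which goes back to the proof of L\'evy's characterization theorem, that a continuous martingale becomes Gaussian when its missing covariance is supplied by independent noise.

Fix \(t_0 < \dots < t_N = T\) and put \(I_k := [t_k,t_{k+1})\). For a process \(Z\), we write \(Z^k := Z_{\wedge t_k}\) and \(\delta_k Z := Z_{t_{k+1}} - Z_{t_k}\).

\begin{lemma} \label{lem: coupling}
Let \(Z\) be a continuous adapted process in a Euclidean space such that \(Z^0\) is deterministic. Suppose that its components include an \(\bR^d\)-valued local martingale \(M\) with \(M_{t_0} = 0\), and the covariation matrix \([M]\). For \(s \in I_k\), let \(\gamma_s\) be a matrix with \(d\) rows that is a Borel function of \((s,Z^{k+1})\) and square integrable in \(s\). Let \(\Gamma_k\) be a symmetric matrix that is a Borel function of \(Z^k\). Assume that a.s., for \(k < N\),
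\[
\Gamma_k \geq \delta_k [M], \qquad \Gamma_{k+1} = \Gamma_k - \delta_k[M] + \int_{I_k} \gamma_s \gamma_s^*\, ds.
\]
Then there is a probability space with a filtration \((\cG_s)\), a \((\cG_s)\)-Brownian motion \(\widehat W\), a copy of \(Z\) (again denoted by \(Z\)), and random vectors \(R_0,\dots,R_N\), such that:
\begin{enumerate}
\item[\textup{(i)}] \(Z^{k+1}\) is \(\cG_{t_k}\)-measurable for \(k < N\);
\item[\textup{(ii)}] given \(Z^k\), the vector \(R_k\) has the law \(\cN(0,\Gamma_k)\);
\item[\textup{(iii)}] \(\int_{t_0}^{t_k} \gamma_s \, d\widehat W_s - M_{t_k} = R_k - R_0\).
\end{enumerate}
\end{lemma}

\begin{proof}
Let \(\xi\) be standard normal and independent of \(Z\), and put
\[
S_k := \delta_k M + (\Gamma_k - \delta_k[M])^{1/2} \xi.
\]
For \(x \in \bR^d\), the process
\[
\exp \big( \mathrm{i}\, x \cdot (M_s - M_{t_k}) + \tfrac12 x \cdot ([M]_s - [M]_{t_k} - \Gamma_k) x \big), \qquad s \in [t_k,t_{k+1}],
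\]
is a local martingale bounded by one. Its terminal value is \(E[e^{\mathrm{i} x \cdot S_k} \mid Z]\). Hence, given \(Z^k\), the vector \(S_k\) has the law \(\cN(0,\Gamma_k)\). By disintegration, there is a Borel map \(\Psi_k\) such that, for a uniform random variable \(U\), the law of \(\Psi_k(z,x,U)\) is the conditional law of \(Z^{k+1}\) given \((Z^k,S_k) = (z,x)\).

On a new space, take a vector \(R_0 \sim \cN(0,\Gamma_0)\), uniform variables \(U_0,\dots,U_{N-1}\) and a Brownian motion \(\widehat W\), all independent. Let \((\cG_s)\) be the augmented filtration of \(\widehat W\), initially enlarged by \(R_0\) and the \(U_k\). Define recursively
\[
Z^{k+1} := \Psi_k(Z^k,R_k,U_k), \qquad R_{k+1} := R_k - \delta_k M + \int_{I_k} \gamma_s\, d\widehat W_s.
\]
Properties (i) and (iii) are immediate.

Assume that \(Z^k\) has its original law and that (ii) holds for \(k\). As \(U_k\) is independent of \((Z^k,R_k)\), the triple \((Z^k,Z^{k+1},R_k)\) has the law of the original \((Z^k,Z^{k+1},S_k)\). So \(Z^{k+1}\) extends \(Z^k\) and has its original law. Moreover, given \(Z^{k+1}\), the vector \(R_k - \delta_k M\) has the law \(\cN(0,\Gamma_k - \delta_k[M])\), and it is \(\cG_{t_k}\)-measurable. Given \(\cG_{t_k}\), the stochastic integral has the law \(\cN(0,\int_{I_k} \gamma\gamma^* ds)\), which depends on \(Z^{k+1}\) only. Multiplying conditional characteristic functions gives (ii) for \(k+1\).
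\end{proof}

We turn to the theorem. Constants now depend only on \(d\), \(T\) and \(L\), and objects belonging to \(G'\) carry a prime. Note that \(\epsilon(s,t) \leq C(t-s)\), so \(\rho \leq C\). Also \(\epsilon(s,u) \leq \epsilon(s,t) + \epsilon(t,u)\) for \(s<t<u\), because a path stopped at \(s\) is also stopped at \(t\).

\emph{Step 1: Freezing the path.} Fix \(\varrho \in (\rho,\rho+1)\), \(t < T\) and \(\omega \in \Omega\). Take a partition whose mesh and sum of \(\epsilon\)'s are at most \(\varrho\). Merge consecutive intervals until all but the last have length in \([\varrho,2\varrho]\), and intersect with \([t,T]\). This yields \(t = t_0 < \dots < t_N = T\) with
\[
t_{k+1} - t_k \leq 2\varrho, \qquad N \leq 1 + T/\varrho, \qquad \sum_{k < N} \epsilon_k \leq C\varrho,
\]
where \(\epsilon_k := \epsilon(t_k,t_{k+1})\).

Let \(Y\) solve \eqref{eq: SDE}, and put \(\Lambda_k := 1 + \|Y\|_{t_k}\). Let \(B\) and \(M\) vanish on \([0,t]\) and satisfy
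\[
dB_s = b(f_s,s,Y^k)\, ds, \qquad dM_s = \sigma(f_s,s,Y^k)\, dW_s, \qquad s \in I_k.
\]
By Lemma \ref{lem: facts} (iv), we have \(E[\|Y - Y^k\|_s^2] \leq C \Lambda_0^2 \varrho\) for \(s \in I_k\). Hence
\begin{equation} \label{eq: euler}
E\big[ \|Y - \omega_{\wedge t} - B - M\|_T^2 \big] \leq C \Lambda_0^2 \varrho.
\end{equation}
We set \(Z := (Y,B,M,[M])\).

\emph{Step 2: Matching the characteristics.} Define \(J_k(p,A) := (p/\Lambda_k, A/\Lambda_k^2)\). For \(|q| \leq 1\),
\[
\langle q, J_k (\delta_k B, \delta_k [M]) \rangle \leq \int_{I_k} G(s,Y^k,J_k q)\, ds \leq \int_{I_k} G'(s,Y^k,J_k q)\, ds + \epsilon_k.
\]
By measurable selection, the last integral is the support function of the set
\[
\Big\{ J_k \int_{I_k} \theta'(\varphi(s),s,Y^k)\, ds \ \colon \ \varphi \colon I_k \to F' \text{ Borel} \Big\},
\]
and this set is convex because \(\Theta'\) is convex-valued. Its distance from \(J_k(\delta_k B,\delta_k[M])\) is therefore at most \(\epsilon_k\).

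Fix a sequence of maps \(\varphi\) that is dense for convergence in measure. On \(I_k\), let \(f'\) be its first member that achieves a distance of at most \(\epsilon_k + \varrho/N\). Then \(f'_s\) is a Borel function of \((s,Z^{k+1})\). For \(s \in I_k\), put \(\beta_s := b'(f'_s,s,Y^k)\) and \(\varsigma_s := \sigma'(f'_s,s,Y^k)\). As \(\Lambda_k\) increases with \(k\),
\begin{equation} \label{eq: match}
\Big| \int_t^{t_k} \beta_s\, ds - B_{t_k} \Big| \leq C \varrho \Lambda_k, \qquad \Big| \int_t^{t_k} \varsigma_s \varsigma_s^*\, ds - [M]_{t_k} \Big| \leq C \varrho \Lambda_k^2.
\end{equation}

\emph{Step 3: The coupling.} The control \(f'\) looks one step into the future. Lemma \ref{lem: coupling} will make it admissible. Set
\[
\Gamma_k := c_0 \varrho \Lambda_k^2 \id + \int_t^{t_k} \varsigma_s\varsigma_s^*\, ds - [M]_{t_k}.
\]
Since \(\delta_k[M] \leq 2 L^2 \varrho \Lambda_k^2 \id\), \eqref{eq: match} allows us to choose \(c_0 = c_0(d,T,L)\) such that \(\delta_k[M] \leq \Gamma_k \leq C \varrho \Lambda_k^2 \id\). The recursion in Lemma \ref{lem: coupling} holds with the block matrix \(\gamma_s := (\varsigma_s, \eta_s \id)\), where
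\[
\eta_s^2 := c_0 \varrho\, \frac{\Lambda_{k+1}^2 - \Lambda_k^2}{t_{k+1} - t_k}, \qquad s \in I_k.
\]
We pass to the space given by the lemma, split \(\widehat W = (W',W'')\) accordingly, and define
\[
M' := \int_t^{\cdot \vee t} \varsigma_s\, dW'_s, \qquad \widetilde Y := \omega_{\wedge t} + \int_t^{\cdot \vee t} \beta_s\, ds + M'.
\]
By part (iii) of the lemma,
\[
M'_{t_k} - M_{t_k} = R_k - R_0 - \int_t^{t_k} \eta_s\, dW''_s.
\]
By Doob's inequality, the maximum over \(k\) of the last term has second moment at most \(C \Lambda_0^2 \varrho\).

Next, consider the \(3N+1\) random variables
\[
\frac{|R_k|}{\Lambda_k \sqrt\varrho}, \qquad \sup_{s \in I_k} \frac{|M_s - M_{t_k}|}{\Lambda_k \sqrt\varrho}, \qquad \sup_{s \in I_k} \frac{|M'_s - M'_{t_k}|}{\Lambda_k \sqrt\varrho}.
\]
Each exceeds \(x\) with probability at most \(C e^{-x^2/C}\). For the first, this follows from part (ii) of the lemma. For the others, it is the exponential martingale inequality, applied to \(M\) on the original space and to \(M'\) on the new one. By a union bound, their maximum has fourth moment at most \(C \log^2(eN)\). We combine this with the Cauchy--Schwarz inequality and \(E[\Lambda_N^4] \leq C \Lambda_0^4\). The drift terms vary by at most \(C\varrho\Lambda_k\) on \(I_k\). Together with \eqref{eq: euler} and \eqref{eq: match}, we obtain
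\begin{equation} \label{eq: close}
E\big[ \|\widetilde Y - Y\|_T^2 \big] \leq C \Lambda_0^2\, \varrho \log(e + 1/\varrho).
\end{equation}

\emph{Step 4: The upper bound.} By part (i) of the lemma, \(f'\) and \(Y\) are progressively measurable for \((\cG_s)\). Let \(Y'\) solve \eqref{eq: SDE} for the primed data, the control \(f'\) and the Brownian motion \(W'\). Its law lies in \(\cC'(t,\omega)\). For \(u \in I_k\), the coefficients of \(Y'\) and \(\widetilde Y\) differ by at most
\[
L \big( \|Y' - \widetilde Y\|_u + \|\widetilde Y - Y\|_T + \|Y - Y^k\|_u \big).
\]
By the inequalities of Doob and Gronwall, \eqref{eq: close} remains true with \(Y'\) in place of \(\widetilde Y\). For a \(1\)-Lipschitz \(\psi \in \Lip\), it follows that
\[
E[\psi(Y)] \leq v'[\psi](t,\omega) + C \Lambda_0 \sqrt{\varrho \log(e + 1/\varrho)}.
\]
Take the supremum over \(Y\), let \(\varrho \searrow \rho\), and exchange the roles of the two equations.

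\emph{Step 5: The lower bound.} Fix \(t < t+h \leq T\), a path \(\omega = \omega_{\wedge t}\) and \(|(p,A)| \leq 1\). Put \(\Lambda := 1 + \|\omega\|_t\) and \(q := (p/\Lambda,A/\Lambda^2)\). Define
\[
g(x) := \zeta_1(y) \big( p \cdot y + \tfrac12 y \cdot Ay \big), \qquad y := (x - \omega(t))/\Lambda.
\]
This function is Lipschitz with constant \(C/\Lambda\). With \(\Delta := \Delta(G,G')\), we thus have \(h|\cA_h g - \cA'_h g|(t,\omega) \leq C\Delta\). On \(\{X_{\wedge t} = \omega\}\), Condition \ref{cond: data} gives
\[
|\cA g(s,X) - G(s,\omega,q)| \leq C \Lambda^{-3} (1 + \|X\|_T)^2 \|X - \omega\|_s, \qquad s \geq t.
\]
By Lemma \ref{lem: short} and Lemma \ref{lem: facts} (iv),
\[
\Big| h \cA_h g(t,\omega) - \int_t^{t+h} G(s,\omega,q)\, ds \Big| \leq C h^{3/2},
\]
and the same holds for the primed equation. Hence \(\epsilon(t,t+h) \leq C(\Delta + h^{3/2})\).

The uniform partition into \(N\) intervals now gives \(\rho \leq C(N\Delta + N^{-1/2})\). If \(\Delta = 0\), let \(N \to \infty\). Otherwise, take \(N = \lceil \Delta^{-2/3} \rceil\). Since \(\Delta \leq C\) by Step 4, we get \(\rho \leq C \Delta^{1/3}\). \qed

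\subsection{Proof of the claim in Example \ref{ex: hom}} \label{sec: pf hom}
\emph{Step 1: Data for \(G^0\).} If \(\varphi \in C^2(\bR^d)\) is periodic, then \(\nabla^2\chi \leq \nabla^2\varphi\) at a maximum point of \(\chi - \varphi\). Therefore,
\[
G^0(t,\omega,p,A) = \min_\varphi \max_y \hat G(t,\omega,y,p,A + \nabla^2\varphi(y)).
\]
This formula shows that \(G^0(t,\omega,\cdot)\) is sublinear, so it is the support function of a compact convex set \(\Theta^0(t,\omega) \subset \bV\). Taking \(\varphi = 0\), we see that \(\Theta^0(t,\omega)\) lies in the closed convex hull of the range of \(\hat\theta\). Taking for \(\varphi\) the corrector at another point, we see that the Hausdorff distance between \(\Theta^0(t,\omega)\) and \(\Theta^0(s,\alpha)\) is at most a constant times
\[
\varpi(t,\omega;s,\alpha) := \sup_{f,y} |\hat\theta(f,t,\omega,y) - \hat\theta(f,s,\alpha,y)|.
\]

There is a map \(\Pi(S,x)\), jointly Lipschitz in a nonempty compact convex set \(S \subset \bV\) and a point \(x \in \bV\), such that \(\Pi(S,x) \in S\), and \(\Pi(S,x) = x\) for \(x \in S\); see \cite[Sections 9.4 and 9.6]{AF}. Let \(F^0\) be a closed ball containing the range of \(\hat\theta\), and set
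\[
(b^0,a^0)(f,t,\omega) := \Pi(\Theta^0(t,\omega),f), \qquad \sigma^0 := (a^0)^{1/2}.
\]
The square root is Lipschitz on \(\{a \geq \lambda \id\}\). Hence these data satisfy Condition \ref{cond: data}, and their Hamiltonian is \(G^0\).

\emph{Step 2: Convergence.} The coefficients are uniformly bounded, so the equations are tight. We verify \eqref{eq: crit} with the perturbed test functions of Evans \cite{evans}. Given \(g \in C^\infty_c(\bR^d)\) and \((t,\omega)\), let \(\chi\) solve \eqref{eq: cell} with \(q = Dg(\omega(t))\), and put \(\tilde g := g + n^{-2} \chi(n\, \cdot)\). Then
\[
|\cA^n_h g - \cA^n_h \tilde g| \leq C / (n^2 h).
\]
For \(s \geq t\), on \(\{X_{\wedge t} = \omega_{\wedge t}\}\), equation \eqref{eq: cell} at \(y = nX_s\) gives
\[
|\cA^n \tilde g(s,X) - \cA^0 g(t,\omega)| \leq C \big( n^{-1} + |X_s - X_t| + \varpi(t,X;s,X) \big).
\]
Now Lemma \ref{lem: short}, with \(c = h\cA^0 g(t,\omega)\), and \eqref{eq: UI} yield \eqref{eq: crit}. By Theorem \ref{thm: main}, the equations converge. \qed

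\appendix

\section{The set of test functions} \label{app: test}
We follow \cite[Section 2]{zhou}. Let \(\phi\) be a real function of \((s,\omega)\), where \(s \in [t,T]\) and \(\omega\) is a c\`adl\`ag path. Its horizontal derivative is
\[
\p\phi(s,\omega) := \lim_{h \searrow 0} \frac{\phi(s+h,\omega_{\wedge s}) - \phi(s,\omega_{\wedge s})}{h}, \qquad s < T,
\]
extended to \(s = T\) as a left limit. The vertical derivatives \(\nabla\phi(s,\omega)\) and \(\nabla^2\phi(s,\omega)\) are the gradient and the Hessian at zero of \(x \mapsto \phi(s,\omega + x \mathbf{1}_{[s,T]})\).

The class \(C^{1,2}_{pol}([t,T] \times \Omega)\) consists of the restrictions to continuous paths of those \(\phi\) for which \(\phi\), \(\p\phi\), \(\nabla\phi\) and \(\nabla^2\phi\) exist, grow at most polynomially in \(\|\omega\|_s\), and are continuous for the pseudometric \(|s - s'| + \|\omega_{\wedge s} - \omega'_{\wedge s'}\|_T\). On continuous paths, the derivatives do not depend on the extension. In \cite{Cr}, only test functions defined on all of \([0,T] \times \Omega\) are used. The solution considered there is the same value function \(v[\psi]\).

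\end{document}
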